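# Minimax k-NN Regression on Incompletely Observed Functional Data: Testing Neighbors Instead of Reconstructing Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression on distributions or functions when each of $m$ training covariates is seen only through $n$ samples or noisy evaluations, and the covariate law has local dimension $d$ at the query. For Lipschitz densities on $[0,1]^p$, Reddi and Póczos proved a squared error bound of order $m^{-2/(2+d)}+n^{-2/(2+p)}$ for k-NN regression and asked for the minimax rate. We determine the pointwise minimax rate, logarithms included, whenever $m$ is at most polynomial in $n$. It is

$$m^{-\frac{2}{2+d}}+m^{-\frac1{1+d}}\big(n\log^{1+p}n\big)^{-\frac{d}{(1+d)(2+p)}}+\Big(\frac{\sqrt{\log n}}{n}\Big)^{\frac4{4+p}}.$$

For function regression we replace their term $n^{-2/3}$ by $(\sqrt{\log n}/n)^{4/5}$, again with a matching lower bound. Both rates are attained, without knowledge of $d$, by a k-NN rule that ranks the training covariates by confidence bounds on their distance to the query.

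## 1 INTRODUCTION

In many learning problems a single input is a whole distribution or a whole curve. A patient may be described by a distribution of cell measurements, and a household by its energy use over a day. Such inputs are rarely recorded exactly. One has a sample from each distribution, or noisy values of each curve on a grid.

The usual remedy is to reconstruct every input and run a regression method on the reconstructions. Reddi and Póczos [17] analyzed this approach for the k-nearest neighbor (k-NN) estimator. Their main result, Theorem 4, bounds the squared error at a query of local dimension $d$, up to logarithmic factors, by

$$m^{-2/(2+d)}+(\Delta+\epsilon_0)^2. \tag{1}$$

Here $\Delta+\epsilon_0$ is a high-probability bound on the reconstruction error. The second term is of order $n^{-2/(2+p)}$ for densities and $n^{-2/3}$ for curves, however many covariates are available.

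A nearest neighbor rule needs less than a reconstruction. It only has to discard covariates far from the query while keeping enough close ones. This is a testing problem, and it becomes easier as $m$ grows, because the closest covariates get closer. We turn this observation into an estimator and show that its rate cannot be improved.

**Main Contributions:** (i) We give a framework for k-NN regression with an adaptive choice of $k$ in which a testing modulus replaces the reconstruction error. (ii) For distribution regression we obtain a rate that is never worse than (1), and is polynomially better whenever the second term of (1) polynomially dominates the first. (iii) We prove a matching lower bound for all estimators, under the local doubling condition of [17]. (iv) We obtain the corresponding results for function regression. (v) We extend the upper bounds to hold simultaneously over any set of queries with polynomial covering numbers. The two longer proofs are in the appendix.

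## 2 RELATED WORK

The closest work is [17], whose model we use and whose conclusion asks for lower bounds. Its Theorems 6 and 8 give the bound above for distributions, and Theorems 10 and 12 give it for functions. Its Theorem 3 is printed with the measurement error multiplied by a power of $k/m$. The proof there yields the additive form (1), which is the form we compare with. Choosing $k$ by balancing $1/k$ against a squared neighbor radius is due to Kpotufe [11] and is also used in [17].

Póczos et al. [15] analyzed a kernel smoother for distribution regression under a doubling condition and likewise left optimality open; see also [16]. Regression on reconstructed curves is studied in [5, 14], and learning from noisy proxies in [10]. These analyses control the effect of measurement through the error of the reconstruction or proxy. Szabó et al. [18] obtain optimal rates for regression on kernel mean embeddings, under assumptions on the regression function that differ from the Lipschitz condition used here.

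Our tools come from nonparametric testing. That testing can be easier than estimation is classical [7]. Tests that tolerate a small deviation from the null were studied by Ingster [8], Canonne et al. [4] and Kania et al. [9]. The last two papers identify, up to logarithmic factors, an intermediate regime between testing and estimation, and [9] also treats smooth densities. The shape of our modulus in Lemma 2 is an instance of that phenomenon. We prove the version needed here, with exact logarithms and polynomially small error probability.

Unbiased estimation of trigonometric approximations to $|x|$, and moment matching by duality, go back to Lepski, Nemirovski and Spokoiny [12]; see also [3, 6]. Quadratic functionals are estimated by sample splitting in the tradition of [1]. Nearest neighbor methods for matrix completion also exploit distances between objects too noisy to reconstruct individually [13]. A testing lower bound does not by itself give a regression lower bound, since a regression method can combine all $m$ samples and use the labels. Lemmas 1 and 6 address this.

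**Notation:** $B(P,r)$ is a closed ball, $\delta_P$ is a point mass, and $x_+=\max(x,0)$. For a signed measure, $\|\cdot\|$ is the mass of its variation, so the total variation distance between two probability measures is half the norm of their difference. The letters $c,C$ denote positive constants that may change between lines and do not depend on $m$, $n$ or the query. We write $\asymp$ for equality up to such constants.

## 3 PRELIMINARIES

Let $(\mathcal P,\rho)$ be a separable metric space of diameter at most $\nu$. The triples $(P_i,O_i,Y_i)$, $i\le m$, are i.i.d. The covariate $P_i\sim\mu$ is hidden, and given $P_i$ the observation $O_i$ has law $\mathbb O_{P_i}$. The label satisfies

$$Y_i=f(P_i)+\gamma_i,\qquad \mathbb E[\gamma_i\mid P_i,O_i]=0,\qquad \mathbb E[\gamma_i^2\mid P_i,O_i]\le\sigma^2,$$

where $f:\mathcal P\to\mathbb R$ is $L$-Lipschitz. We observe the pairs $(O_i,Y_i)$ and estimate $f(P)$. As in [17], the query $P$ is given exactly. For a signed measure $\beta$ on $\mathcal P$ we write $\mathbb O_\beta=\int\mathbb O_Q\,d\beta(Q)$.

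**Definition 1.** *(Local Dimension) Fix $d>0$ and $c_0\in(0,1]$. We write $\mu\in\mathcal M(P)$ if*

$$\mu(B(P,r))\ge c_0r^d\quad\text{for }0<r\le1.$$

*We write $\mu\in\mathcal M^{\rm dbl}(P)$ if in addition $\mu(B(P,r))\le C_0\epsilon^{-d}\mu(B(P,\epsilon r))$ for $0<r\le 1$ and $0<\epsilon<1$.*

The additional condition is the local doubling condition of [17]. On a ball of positive mass it implies the first condition for some $c_0$. Both conditions concern only balls centered at the query.

The pointwise minimax risk is

$$\mathfrak R(m,n)=\sup_{P}\ \inf_{\hat f}\ \sup\ \mathbb E|\hat f(P)-f(P)|^2 .$$

The infimum is over all estimators, possibly randomized. The inner supremum is over $\mu\in\mathcal M(P)$, $L$-Lipschitz $f$ and admissible noise laws. We define $\mathfrak R^{\rm dbl}\le\mathfrak R$ in the same way from $\mathcal M^{\rm dbl}(P)$.

**Definition 2.** *(Score) A possibly randomized statistic $S(P,O)\in[0,\nu]$ is a score with nondecreasing modulus $\omega$ and level $\eta$ if, for all $P,Q\in\mathcal P$ and $O\sim\mathbb O_Q$,*

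$$\mathbb P\big(\rho(P,Q)\le S(P,O)\le\omega(\rho(P,Q))\big)\ge1-\eta .$$

A reconstruction $\hat Q$ with error at most $\Delta+\epsilon_0$ gives the score $\min\{\nu,\rho(P,\hat Q)+\Delta+\epsilon_0\}$. Its modulus is $r+2(\Delta+\epsilon_0)$, which is the case treated in [17].

## 4 GENERAL FRAMEWORK FOR k-NN ESTIMATORS BASED ON SCORES

### 4.1 SELECTION OF k AND ADAPTIVE CONVERGENCE RATES

**Algorithm 1** k-NN with scores (parameter $\theta>0$)

1. Compute $S_i=S(P,O_i)$ and sort them as $S_{(1)}\le\dots\le S_{(m)}$, breaking ties by index.
2. Let $\hat k$ be the smallest minimizer of $\theta/k+S_{(k)}^2$.
3. Output $\hat f(P)$, the average of the labels with the $\hat k$ smallest scores.

**Theorem 1.** *Suppose $S$ has modulus $\omega$ and level $\eta$. Fix $P$ and $r$ with $m_r:=m\,\mu(B(P,r))>0$.*

*(a) We have*

$$\mathbb E|\hat f(P)-f(P)|^2\le\Big(\frac{\sigma^2}\theta+L^2\Big)\Big(\frac{2\theta+3\nu^2}{m_r}+\omega(r)^2\Big)+(\sigma^2+L^2\nu^2)m\eta .$$

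*(b) If the $\gamma_i$ are conditionally $\sigma$-sub-Gaussian, then for $x>0$, with probability at least $1-3e^{-x}-m\eta$,*

$$|\hat f(P)-f(P)|^2\le\Big(\frac{4\sigma^2x}\theta+2L^2\Big)\Big(\frac{2\theta+8\nu^2x}{m_r}+\omega(r)^2\Big).$$

*Proof.* Let $\mathcal E$ be the event that all $m$ scores satisfy the inequalities of Definition 2, so $\mathbb P(\mathcal E^c)\le m\eta$. Let $R$ be the minimum in step 2. Taking $k=m$ shows that $R\le\theta/m_r+\nu^2$ always.

Let $N$ be the number of $P_i$ in $B(P,r)$. Chernoff's bound gives $\mathbb P(N<m_r/2)\le e^{-m_r/8}\le3/m_r$. On $\mathcal E\cap\{N\ge m_r/2\}$, taking $k=N$ gives $R\le2\theta/m_r+\omega(r)^2$. Hence

$$\mathbb E[R\,1_{\mathcal E}]\le(2\theta+3\nu^2)/m_r+\omega(r)^2 .$$

Now condition on the covariates, the observations and any auxiliary randomness. This fixes the selected indices. The average of their label noises has mean zero and variance at most $\sigma^2/\hat k$. The bias is at most $L\nu$, and on $\mathcal E$ it is at most $LS_{(\hat k)}$. So the conditional risk is at most $(\sigma^2/\theta+L^2)R$ on $\mathcal E$, and at most $\sigma^2+L^2\nu^2$ otherwise. This proves (a).

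For (b), the squared noise average is at most $2\sigma^2x/\hat k$ with probability at least $1-2e^{-x}$. When this holds together with $\mathcal E$, the squared error is at most $(4\sigma^2x/\theta+2L^2)R$. If $m_r<8x$, use $R\le\theta/m_r+\nu^2$. Otherwise $N\ge m_r/2$ with probability at least $1-e^{-x}$. □

### 4.2 A CRITERION FOR LOWER BOUNDS

Suppose two separated populations of covariates produce nearly the same observations. Exchanging their labels then changes $f$ while barely changing the data.

**Lemma 1.** *Let $\mu=w\delta_P+\mu_0+\mu_1$ be a probability measure, with all three parts nonnegative. Let $\mathcal A_0\ni P$ and $\mathcal A_1$ be sets at distance at least $\epsilon$. Suppose that*

$$\mu_0(\mathcal A_0^c)+\mu_1(\mathcal A_1^c)+\|\mathbb O_{\mu_0}-\mathbb O_{\mu_1}\|\le\frac1{16m},\qquad mwL^2\epsilon^2\le\frac{\sigma^2}4 .$$

*Then, with $N(0,\sigma^2)$ label noise, every estimator has risk at least $L^2\epsilon^2/16$ at $P$ for some $L$-Lipschitz $f$.*

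*Proof.* Take $f_\pm=\pm L\big(\epsilon/2-\min\{\epsilon,\rho(\cdot,\mathcal A_0)\}\big)$ and $G_\pm=N(\pm L\epsilon/2,\sigma^2)$. Under $f_\pm$, one pair $(O,Y)$ has law $R_\pm=w\,\mathbb O_P\otimes G_\pm+R'_\pm$. The measure $R'_\pm$ is within $2\mu_0(\mathcal A_0^c)+2\mu_1(\mathcal A_1^c)$ in norm of

$$\mathbb O_{\mu_0}\otimes G_\pm+\mathbb O_{\mu_1}\otimes G_\mp .$$

These two measures differ by $(\mathbb O_{\mu_0}-\mathbb O_{\mu_1})\otimes(G_+-G_-)$. Thus $\|R'_+-R'_-\|\le1/(4m)$.

Put $R=w\,\mathbb O_P\otimes G_-+R'_+$. Then $\mathrm{TV}(R^{\otimes m},R_-^{\otimes m})\le1/8$. By convexity, $\mathrm{KL}(R_+,R)\le wL^2\epsilon^2/(2\sigma^2)\le1/(8m)$, so Pinsker's inequality gives $\mathrm{TV}(R_+^{\otimes m},R^{\otimes m})\le1/4$. The two data laws are therefore within $1/2$ in total variation, while $f_+(P)-f_-(P)=L\epsilon$. Le Cam's two-point bound [19] gives risk at least $(L\epsilon/2)^2(1-\mathrm{TV})/2\ge L^2\epsilon^2/16$. □

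## 5 APPLICATIONS

Throughout, $a\ge1$ is an arbitrary fixed exponent and $n\ge3$. We use three scales,

$$h=\Big(\frac{\log n}n\Big)^{\frac1{2+p}},\qquad \lambda=\frac h{\log n},\qquad \tau=\Big(\frac{\sqrt{\log n}}n\Big)^{\frac2{4+p}} .$$

They satisfy $\tau^2\ge1/n$ and $\tau/\lambda=n^{-p/((2+p)(4+p))+o(1)}$.

### 5.1 DISTRIBUTION REGRESSION

Let $\mathcal P=\mathcal D$ be the set of 1-Lipschitz probability densities on $[0,1]^p$, with $\rho(P,Q)=\|P-Q\|_1$ and $\nu=2$. An observation is a sample of size $n$, so $\mathbb O_Q=Q^{\otimes n}$.

**Bound $\omega$:** Reconstruction gives a modulus of order $r+n^{-1/(2+p)}$. The next lemma improves on this at small distances.

**Lemma 2.** *For every $A\ge1$ there is a score of level $n^{-A}$ and modulus*

$$\omega(r)=C\big(r+\sqrt{\lambda r}+\tau\big),\qquad C=C(p,A).$$

*It is computable in time polynomial in $n$ from the sample and the dyadic cell averages of the query.*

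*Proof.* See Appendix A. □

**Theorem 2.** *(Adaptive Convergence Rate) Let $m\le n^a$. Run Algorithm 1 with $\theta=1$ and the score of Lemma 2 with $A=a+1$. For every $\mu$ and every $P\in\mathcal D$,*

$$\mathbb E|\hat f(P)-f(P)|^2\le C\inf_{r>0}\Big\{\frac1{m\,\mu(B(P,r))}+r^2+\lambda r\Big\}+C\tau^2 ,$$

*where $C$ depends only on $p,a,L,\sigma$.*

*Proof.* Apply Theorem 1(a) and note that $m\eta\le1/n\le\tau^2$. □

The following is our main result.

**Theorem 3.** *(Minimax Rate) Fix $p\ge1$, $a\ge 1$, $c_0\in(0,1]$ and $d,L,\sigma>0$. Let $C_0$ be at least a constant depending on $d$ and $p$. For all sufficiently large $n$ and all $1\le m\le n^a$,*

$$\mathfrak R(m,n)\asymp\mathfrak R^{\rm dbl}(m,n)\asymp m^{-\frac2{2+d}}+\Big(\frac{\lambda^d}m\Big)^{\frac1{1+d}}+\tau^2 . \tag{2}$$

*The estimator of Theorem 2 attains this rate without knowing $d,c_0,L$ or $\sigma$.*

*Proof.* For the upper bound take $r=\min\{m^{-1/(2+d)},(m\lambda)^{-1/(1+d)}\}\le 1$ in Theorem 2. Each of $1/(mr^d)$, $r^2$ and $\lambda r$ is then at most the larger of the first two terms of (2). The lower bound is proved in Appendix B. □

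The middle term of (2) is a weighted geometric mean of $m^{-2/(2+d)}$ and $\lambda^2$. So (2) is never of larger order than (1). To compare exponents, write $m=n^t$ and set

$$t_1=\frac{2+d}{2+p},\qquad t_2=\frac{4(1+d)}{4+p}-\frac d{2+p}.$$

The risk is $n^{-e+o(1)}$, with $e$ as follows.

| Range | Bound of [17] | Minimax |
|---|---|---|
| $t\le t_1$ | $\frac{2t}{2+d}$ | $\frac{2t}{2+d}$ |
| $t_1\le t\le t_2$ | $\frac2{2+p}$ | $\frac{2}{2+p}+\frac{t-t_1}{1+d}$ |
| $t\ge t_2$ | $\frac2{2+p}$ | $\frac4{4+p}$ |

For large $p$, the exponent in the last range nearly doubles. Three further consequences follow.

- The rate $m^{-2/(2+d)}$ for exactly observed covariates is attainable if and only if $m^{(2+p)/(2+d)}=O(n\log^{1+p}n)$, within the range $m\le n^a$.
- The upper bound in (2) holds for every $m$ if we take an integer $a\ge1+d$ and use at most $n^a$ training pairs.
- Under the global doubling condition of [17], $\mu\in\mathcal M(P)$ at every point of the support with a common $c_0$. Integrating over $P\sim\mu$ then bounds the mean squared risk by (2), which improves Theorem 6 of [17].

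### 5.2 FUNCTION REGRESSION

Let $\mathcal P=\mathcal F$ be the set of 1-Lipschitz functions from $[0,1]$ to $[-1,1]$, with $\rho(P,Q)=\|P-Q\|_2$ and $\nu=2$. An observation of $Q$ is $Z_j=Q(j/n)+\zeta_j$ for $j\le n$. The $\zeta_j$ are independent, centered and $\tilde\sigma$-sub-Gaussian for a known $\tilde\sigma>0$. Here $p=1$, so $\tau=(\sqrt{\log n}/n)^{2/5}$.

**Bound $\omega$:** In this metric a quadratic statistic suffices.

**Lemma 3.** *For every $A\ge1$ there is a score of level $n^{-A}$ and modulus $C(r+\tau)$, where $C=C(\tilde\sigma,A)$.*

*Proof.* For bounded $n$ take $S=2$, so assume $n$ is large. Let $g=Q-P$ and split $(0,1]$ into $K=\lceil1/\tau\rceil$ equal intervals. On each interval, average $Z_j-P(j/n)$ separately over odd and even $j$. This gives step functions $g'+\xi'$ and $g''+\xi''$, whose means $g',g''$ are within $2\tau$ of $g$ in sup norm. The $2K$ values of $\xi'$ and $\xi''$ are independent, centered and $C\sqrt{K/n}$-sub-Gaussian.

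Let $\hat G=\langle g'+\xi',g''+\xi''\rangle$. Apply the sub-Gaussian tail bound to the linear terms, and Bernstein's inequality for sub-exponential variables to the product term. With probability at least $1-n^{-A}$,

$$|\langle g',\xi''\rangle|+|\langle g'',\xi'\rangle|\le C(\|g\|_2+\tau)\sqrt{\frac{\log n}n},\qquad|\langle\xi',\xi''\rangle|\le C\frac{\sqrt{K\log n}+\log n}n\le C\tau^2 .$$

Also $|\langle g',g''\rangle-\|g\|_2^2|\le4\tau\|g\|_2+4\tau^2$. Since $\log n/n\le C\tau^2$, we obtain $|\hat G-\|g\|_2^2|\le\|g\|_2^2/2+C'\tau^2$. Take $S=\min\{2,(2\hat G_++2C'\tau^2)^{1/2}\}$. □

**Theorem 4.** *(Minimax Rate) Fix $a\ge1$, $c_0\in(0,1]$ and $d,L,\sigma,\tilde\sigma>0$. For all sufficiently large $n$ and all $1\le m\le n^a$,*

$$\mathfrak R(m,n)\asymp m^{-\frac2{2+d}}+\Big(\frac{\sqrt{\log n}}n\Big)^{4/5},$$

*and Algorithm 1 attains this rate. For $C_0\ge10$ we also have $\mathfrak R^{\rm dbl}(m,n)\ge c\,(m^{-2/(2+d)}+\tau^2/\log^2n)$.*

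*Proof.* For the upper bound use Theorem 1(a) with $\theta=1$ and $r=m^{-1/(2+d)}$, and Lemma 3 with $A=a+1$. The lower bounds are proved in Appendix B. □

### 5.3 BOUNDS FOR MANY QUERIES AT ONCE

The uniform bounds of [17] assume that balls have finite VC dimension. This has to be read as a restriction to a subfamily of $\mathcal D$. Indeed, let $\psi_1,\dots,\psi_K$ be disjointly supported translates of a small mean-zero bump. The ball with center $1+\sum_{i\in U}\psi_i$ and radius $|U|\,\|\psi_1\|_1$ contains $1+\psi_i$ exactly when $i\in U$, so the balls of $\mathcal D$ shatter arbitrarily large sets.

We use a different restriction, a covering condition on the queries. It holds, for example, on the support of any globally doubling measure.

**Theorem 5.** *(Uniform Local Bounds) Consider either application, with $m\le n^a$ and conditionally sub-Gaussian label noise. Let $\omega(r)=r+\sqrt{\lambda r}+\tau$ for distributions and $\omega(r)=r+\tau$ for functions. Suppose the fixed set $\mathcal Q\subset\mathcal P$ can be covered by $(2/\epsilon)^{\bar d}$ balls of radius $\epsilon$ for every $\epsilon\le1$. There is an estimator, depending on $\mathcal Q$ only through $\bar d$, such that with probability at least $1-n^{-a}$, for all $P\in\mathcal Q$,*

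$$|\hat f(P)-f(P)|^2\le C\inf_{r>0}\Big\{\frac{\log n}{m\,\mu(B(P,r))}+\omega(r)^2\Big\}.$$

*Proof.* We use the standard device of rounding to a randomly shifted lattice. For $x\in\{1/n,\dots,1\}^p$, draw independent $U_x$ uniform on $[0,1]$. The code of $P$ is the integer vector $(\lfloor nP(x)+U_x\rfloor)_x$. For each integer vector $v$, fix in advance some $P_v\in\mathcal P$ with $|nP_v(x)-v_x|\le1$ for all $x$, if one exists. A query with code $v$ satisfies $\rho(P,P_v)\le C/n$. We answer it by running Algorithm 1 at $P_v$ with $\theta=\log n$.

A difference $g$ of two members of $\mathcal P$ is bounded and 2-Lipschitz, so $\|g\|_2\ge\|g\|_1\ge c\|g\|_\infty^{p+1}$. Hence $\mathcal Q$ splits into at most $n^C$ pieces of sup-norm diameter at most $n^{-p-1}$. On one piece, each coordinate of the code takes at most two values. It takes two with probability at most $n^{-p}$, independently across coordinates. So a piece produces at most $(1+n^{-p})^{n^p}\le e$ codes in expectation. By Markov's inequality, $\mathcal Q$ produces at most $2en^{C+a}$ codes with probability at least $1-n^{-a}/2$.

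Condition on the $U_x$. Apply Theorem 1(b) at each resulting $P_v$, with a nearly optimal radius and $e^{-x}=\eta=n^{-A}$. For $A$ large enough, a union bound gives the claimed inequality at all these $P_v$ with probability at least $1-n^{-a}/2$. It transfers to $P$ because $B(P,r)\subset B(P_v,r+C/n)$, $\omega(r+C/n)\le C\omega(r)$ and $|f(P)-f(P_v)|\le C\tau$. □

## 6 CONCLUSION

Ranking neighbors by confidence bounds on their distance lets k-NN regression go below the error with which the covariates can be reconstructed. The resulting rates are pointwise minimax in both applications when $m$ is at most polynomial in $n$.

The lower bounds concern a fixed query under a local dimension condition. We do not claim optimality for the integrated risk when the whole support is low dimensional. For function regression, restricting from $\mathcal M(P)$ to $\mathcal M^{\rm dbl}(P)$ leaves a gap of $\log^2n$. For distribution regression there is no gap in either class.

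## References

[1] P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 1988.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

[4] C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. In *COLT*, 2022.

[5] L. Forzani, R. Fraiman, and P. Llop. Nonparametric regression based on discretely sampled curves. *REVSTAT*, 18, 2020.

[6] Y. Han, J. Jiao, and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields*, 177, 2020.

[7] Yu. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Mathematical Methods of Statistics*, 2, 1993.

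[8] Yu. Ingster. On testing a hypothesis which is close to a simple hypothesis. *Theory of Probability and Its Applications*, 45, 2001.

[9] L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

[10] K. Kim and J. Kim. Semi-supervised learning with noisy proxy covariates: generalization bounds and distribution regression. arXiv:2606.00512, 2026.

[11] S. Kpotufe. k-NN regression adapts to local intrinsic dimension. In *NIPS*, 2011.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[13] Y. Li, D. Shah, D. Song, and C. L. Yu. Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. *IEEE Transactions on Information Theory*, 66, 2020.

[14] Z. Lin and F. Yao. Functional regression on the manifold with contamination. *Biometrika*, 108, 2021.

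[15] B. Póczos, A. Rinaldo, A. Singh, and L. Wasserman. Distribution-free distribution regression. In *AISTATS*, 2013.

[16] I. Ramazanli. Performance of distribution regression with doubling measure under the seek of closest point. arXiv:2203.00155, 2022.

[17] S. J. Reddi and B. Póczos. k-NN regression on functional data with incomplete observations. In *UAI*, 2014.

[18] Z. Szabó, B. Sriperumbudur, B. Póczos, and A. Gretton. Learning theory for distribution regression. *JMLR*, 17, 2016.

[19] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A PROOF OF LEMMA 2

For bounded $n$ take $S=2$, so assume $n$ is large. Members of $\mathcal D$ are bounded by $1+\sqrt p$. Put $g=Q-P$ and $\rho=\|g\|_1$. Let $\Pi_j$ denote averaging over dyadic cubes of side $2^{-j}$, so that $\|g-\Pi_jg\|_\infty\le2\sqrt p\,2^{-j}$.

Let $j_0\le j_1\le j_2$ be the least integers with $2^{-j_0}\le h$, $2^{-j_1}\le\lambda$ and $2^{-j_2}\le\tau$. Then $j_1-j_0=O(\log\log n)$. Let $T=\kappa/\lambda$, where the small constant $\kappa\le 1$ is chosen in A.3. Define

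$$H(x)=\min(Tx^2,|x|),\qquad F=\int H(\Pi_{j_1}g),\qquad D=\Pi_{j_2}-\Pi_{j_1},\qquad G=\|Dg\|_2^2 .$$

We have $H(x)\le|x|\le H(x)+\sqrt{H(x)/T}$ and $\|Dg\|_1^2\le G\le\|Dg\|_\infty\|Dg\|_1$. Therefore

$$F\le\rho,\qquad G\le C\lambda\rho,\qquad\rho\le F+\sqrt{F/T}+\sqrt G+C\tau . \tag{3}$$

We will construct $\hat F$ and $\hat G$ such that, with probability at least $1-n^{-A}$,

$$F/7-\tau^2/\lambda\le\hat F\le9F+\tau^2/\lambda,\qquad|\hat G-G|\le G/2+C\tau^2 . \tag{4}$$

Since $\tau\le\lambda$, (3) and (4) show that

$$S=\min\Big\{2,\ C'\Big(\hat F_++\sqrt{\lambda\hat F_+}+\sqrt{\hat G_+}+\tau\Big)\Big\}$$

satisfies $\rho\le S\le C(\rho+\sqrt{\lambda\rho}+\tau)$ for a large enough $C'$. It remains to prove (4).

### A.1 ESTIMATION OF G

Use two disjoint subsamples of size $\lfloor n/4\rfloor$ to form histograms $\hat Q',\hat Q''$ on the $K=2^{j_2p}\asymp\tau^{-p}$ cubes of level $j_2$. Let $\xi',\xi''$ be their centered versions, and set $\hat G=\langle D(\hat Q'-P),D(\hat Q''-P)\rangle$. Since $D$ is an orthogonal projection,

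$$\hat G-G=\langle Dg,\xi'+\xi''\rangle+\langle D\xi',\xi''\rangle .$$

For a fixed step function $w$ of level $j_2$ and $\xi\in\{\xi',\xi''\}$, Bernstein's inequality gives, with probability at least $1-n^{-A-4}$,

$$|\langle w,\xi\rangle|\le C\|w\|_2\sqrt{\log n/n}+C\|w\|_\infty\log n/n . \tag{5}$$

Taking $w=Dg$ bounds the linear term by $G/2+C\log n/n\le G/2+C\tau^2$. Taking $w=K1_I$ for each of the $K\le n^2$ cubes $I$ gives

$$\|\xi'\|_\infty\le C\big(\sqrt{K\log n/n}+K\log n/n\big).$$

We also use Talagrand's inequality [2, Chapter 12] in the following form. Let $Z$ be the supremum of the absolute centered empirical means of $N$ i.i.d. points, over a separable class of functions bounded by $B$ with variances at most $v$. Then $Z\le C(\mathbb EZ+\sqrt{vx/N}+Bx/N)$ with probability at least $1-e^{-x}$.

Apply this to the step functions of unit $L_2$ norm. Here $Z=\|\xi'\|_2$, $v\le C$, $B=\sqrt K$ and $\mathbb EZ^2\le CK/n$. We get $\|\xi'\|_2\le C\sqrt{K/n}$ with probability at least $1-n^{-A-4}$.

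Finally, condition on $\xi'$ and apply (5) to $\xi''$ with $w=D\xi'$. We have $\|w\|_2\le\|\xi'\|_2$, $\|w\|_\infty\le2\|\xi'\|_\infty$ and $\sqrt K\le Cn^{p/(4+p)}$. Hence

$$|\langle D\xi',\xi''\rangle|\le C\sqrt{K\log n}/n\le C\tau^2 .$$

This proves the second part of (4), with failure probability at most $n^{-A-1}$.

### A.2 CONSTRUCTION AND MEAN OF THE ESTIMATOR OF F

**A trigonometric substitute for $H$.** Let

$$\mathcal T=\{2^{-l}T:\ l=0,\dots,\lfloor\log_2n\rfloor\},\qquad\phi(x)=\sum_{t\in\mathcal T}\frac{1-\cos tx}t .$$

Summing geometric series gives

$$\sum_{t\in\mathcal T}t^{-1}\min(t^2x^2,1)\le4H(x), \tag{6}$$

so $\phi\le8H$.

For $|x|\le1+\sqrt p$ we also have $\phi(x)\ge H(x)/6$. To see this, use $1-\cos y\ge y^2/3$ for $|y|\le1$. If $T|x|\le1$, keep only the term $t=T$. Otherwise keep a term with $1/2<t|x|\le1$, which exists because $\min\mathcal T\le2T/n\to0$. Thus

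$$F/6\le\int\phi(\Pi_{j_1}g)\le8F . \tag{7}$$

**Splitting by resolution.** For $j_0<j\le j_1$ put $g_j=\Pi_jg-\Pi_{j-1}g$. Then $|g_j|\le b_j:=4\sqrt p\,2^{-j}$. Set

$$M_j=\lceil e^2(1+Tb_j)+\log\log n\rceil\le C\kappa2^{-(j-j_0)}\log n+C\log\log n . \tag{8}$$

In the rest of this appendix, constants $C$ do not depend on $\kappa$. For small $\kappa$ and large $n$, we have $\sum_jM_j\le\lceil\log n\rceil$.

Regard the unused half of the sample as the start of an infinite i.i.d. sequence. Cut it into blocks of independent Poisson lengths. The first has mean $n/8$, and $\lceil\log n\rceil$ further blocks have mean $n'=n/(8\lceil\log n\rceil)$. The blocks are independent Poisson processes. Their total length exceeds $n/2$ with probability at most $e^{-cn}$, and in that case we output $S=2$. It therefore suffices to analyze the infinite sequence.

Let $N(x)$ count the points of the first block in the level-$j_0$ cube containing $x$. It is Poisson with mean $v\,\Pi_{j_0}Q(x)$, where $v=n2^{-j_0p}/8$.

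Assign a separate further block to each pair $(j,l)$ with $1\le l\le M_j$. Let $\hat Q_{j,l}(x)$ be $2^{jp}/n'$ times the count of that block in the level-$j$ cube containing $x$. Then

$$\hat g_{j,l}=(\Pi_j-\Pi_{j-1})(\hat Q_{j,l}-P)$$

is unbiased for $g_j$. With $\mathrm i=\sqrt{-1}$, define

$$V_j(t,x)=\sum_{k=0}^{M_j}\frac{(\mathrm it)^k}{k!}\prod_{l=1}^k\hat g_{j,l}(x),\qquad W(t,x)=e^{-\mathrm it\Pi_{j_0}P(x)}\Big(1+\frac{\mathrm it}v\Big)^{N(x)}\prod_{j=j_0+1}^{j_1}V_j(t,x),$$

$$Z(x)=\sum_{t\in\mathcal T}\frac{1-\operatorname{Re}W(t,x)}t,\qquad\hat F=\int Z .$$

The function $Z$ is constant on cubes of level $j_1$, so $\hat F$ is a sum of polynomially many terms.

**The mean.** Let $E_j(y)=\sum_{k\le M_j}(\mathrm iy)^k/k!$. By independence and the Poisson generating function,

$$\mathbb EW=e^{\mathrm it\Pi_{j_0}g}\prod_jE_j(tg_j).$$

For $|y|\le Tb_j$ we have $M_j\ge e^2\max(1,|y|)$. Therefore

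$$|E_j(y)-e^{\mathrm iy}|\le\frac{|y|^{M_j+1}}{(M_j+1)!}\le e^{-M_j}\min(y^2,1)\le\frac{\min(y^2,1)}{\log n}.$$

Telescope the product, using $(1+1/\log n)^{j_1-j_0}\le2$, and apply (6). This gives

$$\Big|\mathbb E\hat F-\int\phi(\Pi_{j_1}g)\Big|\le\frac8{\log n}\sum_j\int H(g_j). \tag{9}$$

The convex function $\sqrt{x^2+T^{-2}}-T^{-1}$ lies between $H/3$ and $H$. By Jensen's inequality, $\int H(\Pi_jg)\le3F$ for $j\le j_1$. Also $H(x-y)\le4H(x)+4H(y)$, so $\int H(g_j)\le24F$. The right side of (9) is thus at most $CF\log\log n/\log n$. Together with (7), for large $n$,

$$F/7\le\mathbb E\hat F\le9F . \tag{10}$$

### A.3 FLUCTUATIONS OF THE ESTIMATOR OF F

Set

$$\alpha=\frac{p^2}{6(2+p)(4+p)},\qquad q=\Big\lceil\frac{A+1}\alpha\Big\rceil,\qquad\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}.$$

A Poisson variable $N$ satisfies $\|N-\mathbb EN\|_{(2q)}\le C\sqrt{1+\mathbb EN}$. We have $n'2^{-j_1p}\ge1$ and $nh^{2+p}=\log n$. It follows that

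$$\|\hat g_{j,l}(x)\|_{(q)}\le b_j+C\sqrt{2^{jp}/n'}\le B_j:=Ch\,2^{(j-j_0)p/2}.$$

Fix $x$ and let $0\le t\le T$. By independence, $\|V_j\|_{(q)}\le\Gamma_j$ and $\|\partial_tV_j\|_{(q)}\le B_j\Gamma_j$, where $\Gamma_j=\sum_{k\le M_j}(TB_j)^k/k!$. For every $R\ge1$ we have $\Gamma_j\le R^{M_j}e^{TB_j/R}$. Choose $R=2^{(j-j_0)(1+p/2)}$ and use (8):

$$\sum_j\log\Gamma_j\le C\sum_j\Big((j-j_0)M_j+\kappa2^{-(j-j_0)}\log n\Big)\le C\kappa\log n+C(\log\log n)^3. \tag{11}$$

For the remaining factor of $W$, write $\bar Q=\Pi_{j_0}Q(x)$ and $V_{j_0}=e^{-\mathrm it\bar Q}(1+\mathrm it/v)^{N(x)}$. We have $v^{-1/2}+T/v\le Ch$ and $T^2/v\le C\kappa^2\log n$. Thus

$$\mathbb E|V_{j_0}|^{2q}=\exp\Big(v\bar Q\big[(1+t^2/v^2)^q-1\big]\Big)\le n^{C\kappa^2}.$$

Moreover,

$$|\partial_tV_{j_0}|=|V_{j_0}|\,\Big|\frac{N(x)}{v+\mathrm it}-\bar Q\Big|\le|V_{j_0}|\,\frac{|N(x)-v\bar Q|+T\bar Q}v .$$

By Cauchy–Schwarz, $\|\partial_tV_{j_0}\|_{(q)}\le Chn^{C\kappa^2}$.

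Let $V=\prod_{j=j_0}^{j_1}V_j$. Then $W=e^{\mathrm it\Pi_{j_0}g}V$, and $V=1$ at $t=0$. The product rule, independence and (11) give

$$\|\partial_tV\|_{(q)}\le Ch(\log n)^{p/2}\exp\big(C\kappa\log n+C(\log\log n)^3\big).$$

Fix $\kappa$ so small that this is at most $hn^\alpha$ for large $n$. Then $\|V-1\|_{(q)}\le thn^\alpha$, and hence

$$\|Z(x)-\phi(\Pi_{j_0}g(x))\|_{(q)}\le Chn^\alpha\log n .$$

The integrals of $Z$ over the $2^{j_0p}\asymp h^{-p}$ cubes of level $j_0$ are independent, since each depends only on the Poisson points in its own cube. For independent centered variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum X_I\|_{(q)}^2\le C_q\sum\|X_I\|_{(q)}^2$. Therefore

$$\|\hat F-\mathbb E\hat F\|_{(q)}\le Ch^{1+p/2}n^\alpha\log n=Cn^\alpha\,\frac{h^{2+p/2}}{\tau^2}\cdot\frac{\tau^2}\lambda .$$

Since $h^{2+p/2}/\tau^2=n^{-3\alpha+o(1)}$, the right side is at most $n^{-\alpha}\tau^2/\lambda$ for large $n$. By Markov's inequality, $|\hat F-\mathbb E\hat F|\le\tau^2/\lambda$ with probability at least $1-n^{-A-1}$. With (10), this proves the first part of (4). The total failure probability is at most $2n^{-A-1}+e^{-cn}\le n^{-A}$. □

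## B PROOFS OF THE LOWER BOUNDS

### B.1 TWO FACTS ABOUT POLYNOMIALS

The first fact is a moment matching statement of the kind used in [4, 9, 12].

**Lemma 4.** *There are absolute constants $c_*,C_*$ with the following property. For odd $M\ge3$ and $0<b\le c_*/M$, there are symmetric probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $M$ and*

$$\pi_0(\{0\})\ge\tfrac45,\qquad\pi_1(\{-b,b\})\ge\tfrac45,\qquad\int|x|\,d\pi_0\le C_*Mb^2 .$$

*Proof.* By Bernstein's inequality for polynomials, a polynomial of degree at most $2M$ that is bounded by 2 on $[-1,1]$ has first and second derivatives bounded by $CM$ and $CM^2$ on $[-1/2,1/2]$.

The polynomial $U(x)=\sin(M\arcsin x)/(Mx)$ has degree $M-1$, and satisfies $U(0)=1$ and $|U(x)|\le\min\{1,1/(M|x|)\}$. Hence $U\ge1/2$ for $|x|\le c/M$. Let $R$ be a polynomial of degree at most $M$ with $|R(x)|\le1+M|x|$ on $[-1,1]$. Then $|RU|\le2$. The quotient rule applied to $R=(RU)/U$ gives $|R''|\le CM^2$ for $|x|\le c/M$. So for $b\le c/M$,

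$$\big|\tfrac12R(b)+\tfrac12R(-b)-R(0)\big|\le CM^2b^2 .$$

Apply the Hahn–Banach and Riesz theorems with the norm $\sup_x|R(x)|/(1+M|x|)$. On polynomials of degree at most $M$, this functional is then represented by a signed measure $\pi$ with $\int(1+M|x|)\,d|\pi|\le CM^2b^2$. We may symmetrize $\pi$.

Since $\pi$ annihilates constants, its Jordan parts $\pi^\pm$ have a common mass $w$. For small $c_*$ we have $w\le1/4$. Take

$$\pi_0=\frac{\delta_0+\pi^+}{1+w},\qquad\pi_1=\frac{\frac12\delta_b+\frac12\delta_{-b}+\pi^-}{1+w}.\qquad\square$$

**Lemma 5.** *For $M\ge1$ and $0<u_*<1$ there are $u_0,\dots,u_M\in[u_*,1]$ and reals $w_l$ such that $\sum_lw_l=1$, $\sum_lw_lu_l^k=0$ for $1\le k\le M$, and*

$$\Sigma:=\sum_l|w_l|\le\Big(\frac{1+\sqrt{u_*}}{1-\sqrt{u_*}}\Big)^M .$$

*Proof.* Let $R$ be the Chebyshev polynomial of degree $M$ rescaled to $[u_*,1]$, and let the $u_l$ be its extremal points. Let $w_l$ be the values at 0 of the corresponding Lagrange basis polynomials. The moment identities are the interpolation formula. Both $w_l$ and $R(u_l)=\pm1$ alternate in sign, so $\Sigma=|R(0)|$. Finally, $|R(0)|\le(y+\sqrt{y^2-1})^M$ with $y=(1+u_*)/(1-u_*)$, which is the stated bound. □

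### B.2 BUMPS AND LIKELIHOOD RATIOS

For distributions the query is $P\equiv1$. For functions it is $P\equiv0$, and the measurement noise is $N(0,\tilde\sigma^2)$. We call a quantity *negligible* if it is at most $\exp(-n^c)$.

Fix a nonzero 1-Lipschitz function $\psi$ that vanishes outside $(0,1)^p$ and has integral zero. A *grid of width $\ell$* is a family of $K$ cubes of side $\ell$ in $[0,1]^p$, with disjoint interiors and total volume at least $4^{-p}$. For functions we also require the endpoints to be multiples of $1/n$. For a cube $I$ with lower corner $x_I$, put $\psi_I(x)=\ell\psi((x-x_I)/\ell)$. For $y\in[-1,1]^K$, the function $Q_y=P+\sum_Iy_I\psi_I$ belongs to $\mathcal P$, and

$$\rho(Q_y,Q_{y'})\ge\|Q_y-Q_{y'}\|_1\asymp\frac\ell K\sum_I|y_I-y'_I|,\qquad\|Q_y-P\|_\infty\le\ell/2 . \tag{12}$$

For distributions, replace the sample by a Poisson process of intensity $2nQ$. Its size has a law that does not depend on $Q$, and is at least $n$ with probability at least $1/2$. On that event, $n$ of its points taken in random order have law $Q^{\otimes n}$. So for every signed measure $\beta$, the norm $\|\mathbb O_\beta\|$ is at most twice its Poisson counterpart.

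In the Poisson model and in the Gaussian model, the likelihood ratio of $Q_y$ to $P$ is a product $\prod_I\mathcal L_I(y_I)$. Under $P$ the factors are independent, and

$$\mathbb E_P[\mathcal L_I(x)\mathcal L_I(x')]=e^{\Lambda xx'},\qquad0\le\Lambda\le Cn\ell^{2+p}. \tag{13}$$

Here $\Lambda=2n\int\psi_I^2$ in the first model and $\Lambda=\tilde\sigma^{-2}\sum_j\psi_I(j/n)^2$ in the second.

For $e\in\{0,1\}$, let $\chi_e$ be the law of $Q_y$ when the $y_I$ are i.i.d. from $\pi_e$, where $\pi_0,\pi_1$ share their first $M$ moments. Expanding (13) gives

$$\mathbb E_P\Big(\int\mathcal L_I\,d(\pi_0-\pi_1)\Big)^2\le4\sum_{k>M}\Lambda^k/k!.$$

Apply Cauchy–Schwarz in each cube and sum over cubes:

$$\|\mathbb O_{\chi_0}-\mathbb O_{\chi_1}\|\le4K\Big(\sum_{k>M}\Lambda^k/k!\Big)^{1/2}. \tag{14}$$

The same bound holds if a common independent random bump, supported off the grid, is added under both laws. We use two tail bounds: $\sum_{k>M}x^k/k!$ is at most $e^{-M}$ if $M\ge e^2x$, and at most $x^{M+1}$ if $x\le1$.

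The next lemma hides an atom at the query, at the cost of only a small power of $n$ in mass.

**Lemma 6.** *Take a grid of width $\ell\asymp\tau$ and fix $\alpha\in(0,1]$. For large $n$ there are nonnegative measures $\beta_0,\beta_1$ on the functions $Q_z$, of total mass at most $n^\alpha$, with*

$$\|\mathbb O_{\delta_P+\beta_0}-\mathbb O_{\beta_1}\|\le n^{-a-1}.$$

*There is a constant $c'>0$ such that, outside sets of negligible mass:*

- *under $\beta_0$, at least three quarters of the coordinates of $z$ vanish;*
- *under $\beta_1$, at least three quarters have absolute value at least $c'$;*
- *under both, $\rho(Q_z,P)\ge c'\tau$.*

*Proof.* Here $\Lambda\le n^{-p/(4+p)+o(1)}$ and $K\Lambda^2\le Cn^2\tau^{4+p}=C\log n$.

Take $\pi_0,\pi_1$ from Lemma 4 with a large constant degree $M^\circ$ and $b=c_*/M^\circ$. For $u\in[0,1]$, let $\beta_{e,u}$ be the law of $Q_z$ when $z_I=\sqrt u\,x_I$ and the $x_I$ are i.i.d. from $\pi_e$. By (14), we can choose $M^\circ$ so that $\|\mathbb O_{\beta_{0,u}}-\mathbb O_{\beta_{1,u}}\|\le n^{-a-3}$ for every $u$.

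Choose an integer $M\asymp\log n$ with $M\ge\max\{e^2K\Lambda^2,(2a+6)\log n\}$. Then choose a constant $u_*$ so small that Lemma 5 gives $\Sigma\le n^\alpha$.

Let $\bar{\mathcal L}_u$ be the likelihood ratio of the mixture over $\beta_{1,u}$. By (13) and the symmetry of $\pi_1$,

$$\mathbb E_P[\bar{\mathcal L}_u\bar{\mathcal L}_{u'}]=\Big(\sum_{k\ge0}\frac{\Lambda^{2k}(uu')^k}{(2k)!}\Big(\int x^{2k}d\pi_1\Big)^2\Big)^K=\sum_{k\ge0}s_k(uu')^k .$$

Here $s_0=1$. Comparing coefficients with $\exp(K\Lambda^2uu')$ gives $0\le s_k\le(K\Lambda^2)^k/k!$. Therefore

$$\mathbb E_P\Big(\sum_lw_l\bar{\mathcal L}_{u_l}-1\Big)^2=\sum_{k>M}s_k\Big(\sum_lw_lu_l^k\Big)^2\le\Sigma^2e^{-M}.$$

Put $\beta_1=\sum_{w_l>0}w_l\beta_{1,u_l}$ and $\beta_0=\sum_{w_l<0}|w_l|\beta_{0,u_l}$. Their total mass is $\Sigma$, and

$$\mathbb O_{\beta_1}-\mathbb O_{\delta_P+\beta_0}=\Big(\sum_lw_l\mathbb O_{\beta_{1,u_l}}-\mathbb O_P\Big)+\sum_{w_l<0}|w_l|\big(\mathbb O_{\beta_{1,u_l}}-\mathbb O_{\beta_{0,u_l}}\big).$$

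The norm of this measure is at most $2\Sigma e^{-M/2}+\Sigma n^{-a-3}\le n^{-a-1}$.

The first two listed properties follow from Hoeffding's inequality, for any $c'\le b\sqrt{u_*}$. The third follows from Hoeffding's inequality and (12), after decreasing $c'$, because $\int|x|\,d\pi_e\ge\int x^2d\pi_e=\int x^2d\pi_1\ge\frac45b^2$. □

### B.3 THE LOWER BOUND IN THEOREM 3

It suffices to bound $\mathfrak R^{\rm dbl}$ below by each term of (2) separately.

Choose three subcubes of side $1/3$ with disjoint interiors. Place a grid of width $h$ in the first and a grid of width $\tau$ in the second. In the third, place a small multiple $\varphi$ of a single bump, with $b_0:=\rho(P,P+\varphi)$ satisfying $0<b_0\le\frac128^{-1/d}$. Let $s\in[0,1]$ be an independent random variable with $\mathbb P(s\le x)=x^d$. All covariates below have the form

$$P+\sum_Iy_I\psi_I+\sum_Jz_J\psi_J+s\varphi,$$

where $y$ belongs to the first grid and $z$ to the second.

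**First term.** Let $\mu$ be the law of $P+s\varphi$. Then $\mu(B(P,x))=\min\{1,(x/b_0)^d\}$, so $\mu\in\mathcal M^{\rm dbl}(P)$. Take $f_\pm=\pm L(\epsilon-\rho(\cdot,P))_+$. Even with exactly observed covariates, the two data laws have divergence at most $2m(\epsilon/b_0)^dL^2\epsilon^2/\sigma^2$. This is at most $1/2$ for $\epsilon=cm^{-1/(2+d)}$. Le Cam's bound gives risk at least $cm^{-2/(2+d)}$.

**Two indistinguishable populations.** On the first grid, $\Lambda\le C\log n$. Choose an odd $M\asymp\log n$ for which the right side of (14) is at most $n^{-a-1}$. Let $0<\epsilon\le c_1\lambda$, where $c_1$ is small enough that $b=\epsilon/h\le c_*/M$.

Take $\pi_0,\pi_1$ from Lemma 4. Let $\chi_e$ be the law of $Q_y+s\varphi$, with the $y_I$ i.i.d. from $\pi_e$. Then $\|\mathbb O_{\chi_0}-\mathbb O_{\chi_1}\|\le n^{-a-1}$. Outside events of negligible probability, at least three quarters of the $y_I$ vanish under $\chi_0$, and at least three quarters satisfy $|y_I|\ge b$ under $\chi_1$.

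Under $\chi_0$ we have $\mathbb E\|Q_y-P\|_1\le ChMb^2\le r/4$, where

$$r=C_1\epsilon^2/\lambda$$

for a suitable constant $C_1$. By Markov's inequality, $\|Q_y-P\|_1\le r/2$ with probability at least $1/2$. Hence

$$\chi_0(B(P,x))\ge\tfrac12\min\{1,(x/2b_0)^d\}\ \text{ for }x\ge r,\qquad\chi_e(B(P,x))\le(x/b_0)^d\ \text{ for }x>0. \tag{15}$$

**Second term.** If $m<\lambda^{-2-d}$, the second term of (2) is smaller than the first. Otherwise let $\epsilon=c_2(\lambda^d/m)^{1/(2+2d)}\le c_2\lambda$ with $c_2\le c_1$, and put

$$\mu=r^d\delta_P+\frac{1-r^d}2(\chi_0+\chi_1).$$

For large $n$ we claim that

$$\max(x,r)^d\le\mu(B(P,x))\le(3+b_0^{-d})\max(x,r)^d\qquad(0<x\le1). \tag{16}$$

The upper bound follows from (15). For $x\le r$, the lower bound comes from the atom. For $r\le x\le2b_0$, (15) gives mass at least $\frac18(x/2b_0)^d\ge x^d$. For $x\ge2b_0$, the ball contains the whole support. By (16), $\mu\in\mathcal M^{\rm dbl}(P)$ whenever $C_0\ge3+b_0^{-d}$.

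Let $\mathcal A_0$ consist of the covariates with at least three quarters of the $y_I$ equal to zero. Let $\mathcal A_1$ consist of those with at least three quarters of the $|y_I|$ at least $b$. A member of $\mathcal A_0$ and a member of $\mathcal A_1$ differ by at least $b$ in at least half of these coordinates. By (12), the two sets are at distance at least $c\epsilon$.

Moreover $mr^d\epsilon^2=C_1^dc_2^{2+2d}$. For small $c_2$ and large $n$, Lemma 1 therefore applies with $w=r^d$ and $\mu_e=\frac{1-r^d}2\chi_e$. The risk is at least $c\epsilon^2\asymp(\lambda^d/m)^{1/(1+d)}$.

**Third term.** Now take $\epsilon=\tau$, which is at most $c_1\lambda$ for large $n$. Then $r/\tau=C_1\tau/\lambda$ is polynomially small. So we can fix $\alpha\in(0,1]$ with $r^dn^\alpha=o(\tau^d)$.

Take $\beta_0,\beta_1$ from Lemma 6 on the second grid, and let $w'=r^d(1+\|\beta_0+\beta_1\|)=o(1)$. Set

$$\mu_0=r^d(\delta_P+\beta_0)+\frac{1-w'}2\chi_0,\qquad\mu_1=r^d\beta_1+\frac{1-w'}2\chi_1,\qquad\mu=\mu_0+\mu_1 .$$

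The bounds (16) still hold. The lower bound is proved as before. For the upper bound, the new part $r^d(\beta_0+\beta_1)$ gives $B(P,x)$ mass at most $r^d$ when $x<c'\tau$, and at most $r^dn^\alpha\le x^d$ when $x\ge c'\tau$.

Let $\mathcal A_0$ consist of the covariates for which at least three quarters of the $y_I$ and at least three quarters of the $z_J$ vanish. Let $\mathcal A_1$ consist of those for which at least three quarters of the $|y_I|$ are at least $b$, or at least three quarters of the $|z_J|$ are at least $c'$. By (12), these sets are at distance at least $c\tau$.

The masses $\mu_e(\mathcal A_e^c)$ are negligible, and $\|\mathbb O_{\mu_0}-\mathbb O_{\mu_1}\|\le n^{-a-1}$. Since $m\le n^a$, Lemma 1 applies with $w=0$ and gives risk at least $c\tau^2$. □

### B.4 THE LOWER BOUNDS IN THEOREM 4

The term $m^{-2/(2+d)}$ follows exactly as in B.3, for both classes.

For the other term, use a grid of width $\lceil n\tau\rceil/n\le2\tau$. Apply Lemma 6 with $\alpha=\min(1,d/5)$, and let $\Sigma=\|\beta_0+\beta_1\|$. Put

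$$\mu_0=\frac{\delta_P+\beta_0}{1+\Sigma},\qquad\mu_1=\frac{\beta_1}{1+\Sigma},\qquad\mu=\mu_0+\mu_1 .$$

By (12), $\mu$ is supported in $B(P,\tau)$. Its atom at $P$ has mass at least $n^{-\alpha}/2\ge\tau^d$. Hence $\mu\in\mathcal M(P)$. The first two listed properties in Lemma 6 define sets at distance at least $c\tau$. Lemma 1 with $w=0$ gives $\mathfrak R\ge c\tau^2$.

For the doubling class, take $u_*=M^{-2}$ in the proof of Lemma 6. Lemma 5 then gives $\Sigma\le9$. The atom has mass at least $1/10$, so $\mu\in\mathcal M^{\rm dbl}(P)$ for $C_0\ge10$. The norm bound and the first two listed properties remain valid with $c'=b/M\asymp1/\log n$. The two sets are now at distance at least $c\tau/\log n$, and Lemma 1 gives $\mathfrak R^{\rm dbl}\ge c\tau^2/\log^2n$. □
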